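# Robust Best-arm Identification in Linear Bandits without a Simulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust best-arm identification with linear rewards when no simulator is available. The learner chooses an arm, an adversary applies one of at most $m$ known perturbations, and only the noisy reward is revealed. We show that, for fixed $m$, the sample complexity is polynomial in the dimension $d$ and independent of the number of arms. If the noise is Gaussian and the worst-case perturbation occurs with at least constant probability, then $\tilde O(d^{m+1}/\varepsilon^{4m-2})$ samples suffice to find an $\varepsilon$-optimal robust arm. Neither exponent can be reduced, for any $m\ge2$. With a simulator, by contrast, $\tilde O(d^2/\varepsilon^2)$ samples suffice for every $m$. We also bound the regret against unrestricted adversaries. With two perturbations, the minimax regret is $\tilde\Theta((dT)^{3/4})$ for $d^3\le T\le e^{cd}$. Polynomial sample complexity persists when the law of the additive noise is unknown, whereas binary rewards force exponentially many samples.

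## 1 Introduction

A decision such as a drug dose should perform well even when it is implemented imperfectly. Wang, Vakili and Bogunovic [1] formalize this requirement as *robust best-arm identification* (RBAI). Each arm $x$ has a known set of perturbations $y$, the mean reward is $(x-y)^\top\theta$, and the goal is to find the arm whose worst-case reward is largest. Their learner works in a simulator, where it selects both $x$ and $y$. It can therefore estimate $\theta$ by least squares, and a G-optimal design finds an $\varepsilon$-optimal robust arm with $\tilde O(d^2/\varepsilon^2)$ samples, however many arms there are.

Outside the simulator, the perturbation is neither chosen nor seen. A clinician records the prescribed dose and the outcome, but not the error that the patient made. The frequency of each error may depend on the dose and may change over time. The learner then does not know the covariate behind any observation, and least squares is biased. Treating the arms separately costs a factor of their number, which can be exponential in $d$.

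We ask whether the linear structure still makes robust arms learnable, and how much the simulator is worth. We show that the problem is learnable, and we determine the optimal exponents of the dimension and of the accuracy.

**Related Work.** Existing methods for max-min identification [1, 2, 3, 4] let the learner select the adversary's action. Regret against the value of a game with an unobserved opponent is studied by Tian et al. [5], whose bounds grow with the number of the learner's actions. Ito et al. [6] study regret against the pure maximin value, which is the benchmark we use. In Kosoy's imprecise bandits [7], each hypothesis imposes linear constraints on the law of the observation, and the $\sqrt T$ regret bound depends on a conditioning parameter. Our tests become linear constraints after a lifting, but Theorem 1 rules out $\mathrm{poly}(d)\sqrt T$ regret. Appel and Kosoy [8] bound the regret of general robust models through a decision-estimation coefficient. To our knowledge, no bound polynomial in $d$ was known for the model considered here.

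For a single arm, our problem resembles the estimation of a mixture of $m$ Gaussians. The exponent $4m-2$ for that task is due to Heinrich and Kahn [9], and Wu and Yang [10] attain it by a method of moments. Theorem 2 and Lemmas 1(b) and 3 adapt their ideas. The difficulty here is to share information across arms whose mixing weights are unrelated and adversarial. Maximin estimation with unknown groups in regression is studied by Meinshausen and Bühlmann [11].

We use several other known ideas. Multiplying residuals to remove a hidden label comes from the identification of hybrid systems [12]. Our first algorithm follows the optimistic elimination scheme of Jiang et al. [13]. The second uses the estimator of Geometric Hedge [14] on the parameter space, an optimism bonus in the spirit of Zhang [15], and a Catoni-type update [16]. Our dimension lower bound combines moment matching with the $\sqrt d$ amplification of misspecification [17, 18] and the lazy updates and transcript counting of adaptive data analysis [19, 20].

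**Main contributions.** For each fixed $m\ge2$, we prove the following.

- An $\varepsilon$-optimal robust arm can be found with $\tilde O(d^{m+1}/\varepsilon^{4m-2})$ samples (Theorem 4), and each of the two exponents is optimal (Theorems 1 and 2).
- An algorithm based on linear programming runs in polynomial time and uses $\tilde O(d^{2m}/\varepsilon^{4m-2})$ samples (Theorem 3).
- Against unrestricted adversaries, the optimal exponent of $T$ in the cumulative shortfall below the robust value is $1-1/(4m-2)$. For $m=2$, the minimax regret is $\tilde\Theta((dT)^{3/4})$ (Corollary 1).
- The sample complexity remains polynomial under i.i.d. noise of unknown law (Theorem 5), but is exponential for binary rewards (Theorem 1).

## 2 Problem Statement

Let $\mathcal X\subset\mathbb R^d$ be a finite set of arms. Each arm has a known set $\mathcal Y(x)\subset\mathbb R^d$ of at most $m$ perturbations, where $m\ge2$. We list the vectors $x-y$ as $z_{x,1},\dots,z_{x,m}$, with repetitions if needed. Without loss of generality, the set $\mathcal Z$ of all these vectors spans $\mathbb R^d$. The unknown parameter $\theta$ belongs to
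$$\Theta=\{\vartheta\in\mathbb R^d:\ |z^\top\vartheta|\le1\text{ for all }z\in\mathcal Z\}.$$
We call the numbers $z_{x,j}^\top\vartheta$ the *nodes* of $x$ under $\vartheta$. Define
$$f(x)=\min_j z_{x,j}^\top\theta,\qquad v(\vartheta)=\max_x\min_j z_{x,j}^\top\vartheta,\qquad v^*=v(\theta).$$
An arm is *$\varepsilon$-optimal* if $f(x)\ge v^*-\varepsilon$. When $\varepsilon$ is below the smallest robust gap, only the best robust arm qualifies.

In round $t$, the learner selects $x_t$. The adversary knows $\theta$, the past and $x_t$, and selects $y_t\in\mathcal Y(x_t)$, possibly at random. The learner observes only
$$r_t=\mu_t+\eta_t,\qquad \mu_t=(x_t-y_t)^\top\theta .$$
Unless stated otherwise, $\eta_t$ is standard normal and independent of everything before it.

Identification is impossible if the harmful perturbations never occur, so it requires an assumption.

**Definition 1.** An adversary is *$p$-exposing* if $\mu_t=f(x_t)$ with probability at least $p$ in every round, given the past and $x_t$. An algorithm is *$(\varepsilon,\delta)$-PAC* if it returns an $\varepsilon$-optimal arm with probability at least $1-\delta$, for every $\theta\in\Theta$ and every $p$-exposing adversary.

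An adversary that always plays the worst case is $1$-exposing. Another example is a population of $m$ hidden groups, each with its own linear response and each drawn with an unknown, arm-dependent probability of at least $p$. There, $z_{x,j}=e_j\otimes x$.

Against unrestricted adversaries, we measure the *regret* and the *shortfall*,
$$R_T=\mathbb E\sum_{t=1}^T(v^*-\mu_t),\qquad S_T=\mathbb E\sum_{t=1}^T(v^*-\mu_t)_+ .$$
The shortfall does not let good rounds compensate for bad ones. A learner that knows $\theta$ achieves $S_T=0$.

Throughout, $\varepsilon,p\in(0,1]$ and $\delta\in(0,1/2)$. The positive constants $C_m,c_m$ depend only on $m$ and may change between occurrences. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide such constants and logarithmic factors.

### 2.1 Lower Bounds

The first bound holds even though all arms share one perturbation set. With a simulator, robustness would cost nothing in that case.

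**Theorem 1 (Dimension Lower Bound).** *Let $\varepsilon\le1/4$ and $2\le T\le e^{c_md}$, and suppose that*
$$T\le \frac{c_m\,d^{m+1}}{(\varepsilon^2\log T)^m}.\tag{1}$$
*There is an arm set in $\mathbb R^d$ with a common set of $m$ perturbations on which, for every algorithm making $T$ pulls, each of the following holds for some $\theta\in\Theta$ and some $\frac1{2m}$-exposing adversary:*

1. *The returned arm is $\varepsilon$-optimal with probability at most $1/2$.*
2. *$R_T\ge\varepsilon T/4$.*

*If instead $r_t\in\{-1,1\}$ is drawn with mean $\mu_t$, both conclusions hold without condition (1).*

In the proof (Appendix A.2), the adversary maintains a rough approximation of $\theta$ and updates it rarely. It mixes the perturbations so that the first $m-1$ moments of the reward depend only on this approximation. Each pull then reveals about $(\varepsilon/\sqrt d)^{2m}$ nats of additional information, while finding a good arm takes order $d$ nats.

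Exponential dependence on $m$ does not require an adaptive adversary. Take one arm with vectors $\{e_i:i\in S\}$ for each $m$-subset $S$ of $\{1,\dots,d\}$, and let $\theta=2\varepsilon\mathbf 1_{S^*}$. If the worst case is always played, exactly one of the $\binom dm$ arms has a nonzero mean.

**Theorem 2 (Accuracy Lower Bound).** *Let $\varepsilon\le c_m$ and $p=\frac1{2m}$. There is a problem with two arms in dimension one on which every $(\varepsilon,\delta)$-PAC algorithm needs at least $c_m\varepsilon^{-(4m-2)}\log\frac1{4\delta}$ pulls. On the same problem, every algorithm has $S_T\ge c_mT^{1-1/(4m-2)}$ for some $\theta$. Both bounds hold with perturbations drawn from fixed, known distributions.*

The proof is in Appendix A.3.

## 3 Algorithms

Our algorithms replace confidence intervals by polynomial tests. For a polynomial $P$ in one variable $\mu$, let $\|P\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative and bounds $|P|$ on $[-1,1]$.

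The map $P\mapsto\mathbb E P(\cdot+\eta)$ is triangular in the monomial basis, with unit diagonal. Hence every $P$ of degree at most $2m-1$ has a unique polynomial $\widehat P$ with
$$\mathbb E\,\widehat P(\mu+\eta)=P(\mu),\qquad \mathbb E\,\widehat P(\mu+\eta)^2\le (2^{-m}A\|P\|)^2\quad\text{for }|\mu|\le1,\tag{2}$$
where $A\ge1$ depends only on $m$. We use the noise only through (2). Theorems 3 and 4 therefore hold for any known noise law with a finite moment of order $4m-2$, with constants that depend on the law.

For an arm $x$ and a parameter $\vartheta\in\Theta$, define
$$\pi_{x,\vartheta}(\mu)=\prod_{j=1}^m(z_{x,j}^\top\vartheta-\mu),\qquad\text{so that }\|\pi_{x,\vartheta}\|\le2^m .$$
This polynomial has two useful properties.

- We have $\pi_{x_t,\theta}(\mu_t)=0$ whichever perturbation is applied. Thus $\widehat{\pi_{x_t,\theta}\,q}\,(r_t)$ has mean zero for every polynomial $q$ of degree below $m$.
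- It is linear in the vector $\Psi(\vartheta)\in\mathbb R^D$ of all monomials of degree at most $m$ in $\vartheta$, where $D=\binom{d+m}m\le(2d)^m$. Evidence from one arm therefore transfers to others.

The next lemma shows that these tests detect low rewards. Call a probability measure on $[-1,1]$ *admissible* if it has at most $m$ atoms and its smallest atom has mass at least $p$. We write $\nu[P]=\int P\,d\nu$.

**Lemma 1.** *Let $u\in[-1,1]$.*

*(a) For every $b\in[-1,1]^m$, there is a polynomial $q_{u,b}$ of degree below $m$, with $\|q_{u,b}\|\le2^{m-1}$, that has the following property. If $\pi(\mu)\ge(u-\mu)^m$ for all $\mu\le u$, then*
$$(\pi q_{u,b})(b_j)\ge(u-b_j)_+^{2m-1}\quad\text{for all }j.$$

*(b) If the first $2m-1$ moments of two admissible measures differ by at most $\sigma$, then their smallest atoms differ by at most $2(\sigma/p)^{1/(2m-1)}$.*

*(c) Let $\pi(\mu)=\prod_{j=1}^m(a_j-\mu)$ with all $a_j\in[u,1]$, and let $0<\Delta\le4$. There is a polynomial $Q$ of degree below $m$ with $\|Q\|\le C_m\Delta^{-(2m-3)}$ and $(\pi Q)(\mu)\ge u-\Delta-\mu$ for all real $\mu$.*

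**Lemma 2.** *Let the adversary be $p$-exposing and let $\sigma\le1$. From $C_m\sigma^{-2}\log(1/\delta)$ consecutive pulls of $x$, one can compute a linear functional $\hat\nu$ with the following property. With probability at least $1-\delta$, there is an admissible $\nu$ on the nodes of $x$ under $\theta$, with smallest atom $f(x)$, such that $|\hat\nu[P]-\nu[P]|\le\sigma\|P\|$ for all $P$ of degree at most $2m-1$.*

Both lemmas are proved in Appendix B.

### 3.1 Moment Elimination Algorithm

Extend $\pi_{x,\vartheta}$ linearly from $\Psi(\vartheta)$ to a polynomial $\pi_{x,\psi}$ for every $\psi\in\mathbb R^D$. Let $\psi_0$ be the coordinate of the constant monomial. We say that $\psi$ *supports* $(x,u)$ if all coefficients of $s\mapsto\pi_{x,\psi}(u-s)$ are nonnegative. This is a linear relaxation of the statement that all nodes of $x$ are at least $u$.

**Algorithm 1 (Moment Elimination).** Set
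$$\rho=2^{-m}p(\varepsilon/2)^{2m-1},\qquad N=\lceil C_mD\log(D/\rho)\rceil,\qquad\sigma=\rho/\sqrt N,$$
and let $\mathcal C_1=\{\psi:\psi_0=1,\ \|\pi_{x,\psi}\|\le2^m\text{ for all }x\}$. For $n=1,\dots,N$:

1. Find the largest $u_n\in[-1,1]\cap(-1+\frac\varepsilon2\mathbb Z)$ such that some $\psi^n\in\mathcal C_n$ supports $(x^n,u_n)$ for some arm $x^n$.
2. Apply Lemma 2 to $x^n$ with accuracy $2^{-m}\sigma$ and confidence $\delta/N$, obtaining $\hat\nu_n$. Put $\ell_{n,i}(\psi)=\hat\nu_n[\mu^i\pi_{x^n,\psi}]$ for $0\le i<m$.
3. If $|\ell_{n,i}(\psi^n)|\le\rho$ for all $i$, return $x^n$.
4. Set $\mathcal C_{n+1}=\{\psi\in\mathcal C_n:|\ell_{n,i}(\psi)|\le\sigma\text{ for all }i\}$.

If step 1 is infeasible or the loop ends, return any arm.

**Theorem 3.** *Algorithm 1 is $(\varepsilon,\delta)$-PAC and uses*
$$\tilde O\!\left(\frac{d^{2m}\log(1/\delta)}{p^2\varepsilon^{4m-2}}\right)$$
*pulls. It solves $O(N|\mathcal X|/\varepsilon)$ linear programs, each of size polynomial in $|\mathcal X|$ and $N$.*

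The proof is in Appendix C. The dependence on $\varepsilon$ and $\delta$ matches Theorem 2. The dependence on $d$ is not optimal, because there are about $D$ phases and each needs a number of pulls proportional to $D$.

### 3.2 Moment Weighting Algorithm

To reach $d^{m+1}$, we weight actual parameters, whose metric entropy is of order $d$, and use the lifting only to transfer evidence.

Fix a horizon $T$ and put $L=d\log(3T)$. Let $G\subset\Theta$ be a $1/T$-net of $\Theta$ in the norm $\max_z|z^\top\cdot|$, with $\log|G|\le L$. For a positive probability vector $w_t$ on $G$, define
$$\Sigma_t=\sum_{\vartheta}w_t(\vartheta)\Psi(\vartheta)\Psi(\vartheta)^\top,\qquad k_t(\vartheta,\vartheta')=\Psi(\vartheta)^\top\Sigma_t^{+}\Psi(\vartheta').$$
The kernel $k_t$ expresses a test of one parameter as a combination of tests of all parameters. Low rewards from one candidate's arm can then reduce the total weight, while the true parameter loses nothing on average.

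The multiplier in Lemma 1(a) depends on the unknown true nodes. A second weight vector $w'_t$ learns it.

The algorithm has a margin parameter $\alpha\in(0,1]$ and two modes. Set $\Lambda=2^{m-1}\alpha^{-(2m-2)}/p$ in mode S. Set $\Lambda=C_m\alpha^{-(2m-3)}$ in mode R, where $C_m\ge1$ is the constant of Lemma 1(c). Let
$$M=\Lambda\sqrt{DT/L},\qquad\beta=\frac1{(4+A)M},\qquad F(g,s)=(1+\beta g+\beta^2g^2)\,e^{\beta^2s^2}.$$

**Algorithm 2 (Moment Weighting).** Start with $w_1$ and $w_1'$ uniform on $G$. For $t=1,\dots,T$:

1. Put $\Delta_t(\vartheta)=\alpha(1+k_t(\vartheta,\vartheta)/D)$. Choose $\theta_t\in G$ maximizing $v(\vartheta)-\Delta_t(\vartheta)$. Write $u_t=v(\theta_t)$, $\Delta_t=\Delta_t(\theta_t)$ and $\tau_t=u_t-\Delta_t$.
2. Let $x_t$ be a best robust arm under $\theta_t$, and write $\pi_t=\pi_{x_t,\theta_t}$.
3. Define a multiplier $Q_{t,\vartheta}$ for each $\vartheta\in G$, and put $Q_t=\sum_\vartheta w'_t(\vartheta)Q_{t,\vartheta}$.
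   - In mode S, $Q_{t,\vartheta}=q_{u_t,b}/(p\Delta_t^{2m-2})$, where $b$ lists the nodes of $x_t$ under $\vartheta$.
   - In mode R, every $Q_{t,\vartheta}$ is the polynomial of Lemma 1(c) for $(\pi_t,u_t,\Delta_t)$.
4. Put $B_t(\vartheta)=(v(\vartheta)-\tau_t)_+$ and $\kappa_t(\vartheta)=k_t(\theta_t,\vartheta)\,\mathbf 1\{|k_t(\theta_t,\vartheta)|\,\|Q_t\|\le M\}$.
5. Pull $x_t$, observe $r_t$, and compute
$$g_t(\vartheta)=B_t(\vartheta)-\kappa_t(\vartheta)\,\widehat{\pi_{x_t,\vartheta}Q_t}\,(r_t),\qquad g'_t(\vartheta)=\widehat{\pi_tQ_{t,\vartheta}}\,(r_t).$$
6. With $s_t(\vartheta)=4+A|\kappa_t(\vartheta)|\,\|Q_t\|$, update
$$w_{t+1}(\vartheta)\propto w_t(\vartheta)F(g_t(\vartheta),s_t(\vartheta)),\qquad w'_{t+1}(\vartheta)\propto w'_t(\vartheta)F(g'_t(\vartheta),A\Lambda).$$

**Theorem 4.** *Let $\Gamma=d^{m+1}\log(3T)$. With the parameters given in Appendix D, the following hold.*

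*(a) In mode S, against every adversary, $S_T\le C_m\,T\,(\Gamma/T)^{1/(4m-2)}$.*

*(b) In mode R, against every adversary, $R_T\le C_m\,T\,(\Gamma/T)^{1/(4m-4)}$.*

*(c) Repeating mode S and comparing the resulting candidates gives an $(\varepsilon,\delta)$-PAC algorithm whose number of pulls is at most*
$$C_m\,\frac{d^{m+1}}{p^2\varepsilon^{4m-2}}\,\log\frac{2d}{p\varepsilon\delta}\,\log\frac2\delta .$$

**Corollary 1.** *Consider the worst case over all problems with dimension at most $d$ and at most $m$ perturbations per arm.*

1. *For $p=\frac1{2m}$ and $\delta=\frac18$, the sample complexity is $\tilde\Theta(d^{m+1})$ for each fixed $\varepsilon\le\frac14$, and $\tilde\Theta(\varepsilon^{-(4m-2)})$ for each fixed $d$.*
2. *For each fixed $d$, the minimax shortfall is $\tilde\Theta(T^{1-1/(4m-2)})$.*
3. *For $m=2$ and $d^3\le T\le e^{cd}$, the minimax regret is $\tilde\Theta((dT)^{3/4})$.*

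The upper bounds are Theorem 4, and the lower bounds are Theorems 1 and 2. For the third claim, apply Theorem 1 with $\varepsilon$ a small multiple of $(d^3/T)^{1/4}/\sqrt{\log T}$.

### 3.3 Unknown Noise

With binary rewards, the noise depends on the mean and erases all higher moments of $\mu_t$. Theorem 1 shows that this makes the problem exponentially hard. If the noise has the same law in every round, the problem stays polynomial even when that law is unknown.

**Theorem 5.** *Suppose that the $\eta_t$ are i.i.d., centered and $1$-sub-Gaussian, with unknown law. There is an $(\varepsilon,\delta)$-PAC algorithm that uses at most $C_m(2d/(p\varepsilon))^{O(m^2)}\log(1/\delta)$ pulls.*

The proof is in Appendix E. It estimates differences of robust values without identifying the noise.

## 4 Conclusions

Robust arms can be learned without controlling or observing the perturbations. Losing the simulator raises the optimal exponent of $d$ from $2$ to $m+1$, and that of $1/\varepsilon$ from $2$ to $4m-2$.

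Several questions remain open.

- For identification, the two exponents are optimal separately. We prove the lower bounds $\tilde\Omega(d^{m+1}\varepsilon^{-2m})$ and $\Omega(\varepsilon^{-(4m-2)})$, but not $d^{m+1}\varepsilon^{-(4m-2)}$.
- For $m\ge3$, the best exponent of $T$ in a regret bound polynomial in $d$ lies between $1-\frac1{2m}$ and $1-\frac1{4m-4}$.
- Algorithm 2 takes time exponential in $d$. We do not know whether the rate $d^{m+1}$ can be attained in polynomial time.

## A Lower Bound Proofs

### A.1 Moment Matching

Write $\mathcal N$ for the standard normal law. The following estimate is standard; see [10].

**Lemma 3.** *Let $\nu,\nu'$ be probability measures on an interval of length $2h\le2$ whose moments of order below $\ell$ agree. Then $\mathrm{KL}(\nu*\mathcal N\,\|\,\nu'*\mathcal N)\le400h^{2\ell}$.*

*Proof.* Translate both measures so that $\nu'$ has mean zero. They are then supported in $[-2h,2h]$. The density of $\nu*\mathcal N$ with respect to $\mathcal N$ is
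$$\nu[e^{r\mu-\mu^2/2}]=\sum_i\nu[\mu^i]\,\mathrm{He}_i(r)/i!,$$
where the Hermite polynomials $\mathrm{He}_i$ are orthogonal under $\mathcal N$ with squared norms $i!$. By Jensen's inequality, the corresponding density for $\nu'$ is at least $e^{-1/2}$. Therefore
$$\mathrm{KL}\le\chi^2\le e^{1/2}\sum_{i\ge\ell}\frac{4(2h)^{2i}}{i!}\le4e^{9/2}h^{2\ell}.\qquad\square$$

### A.2 Proof of Theorem 1

**The instance.** Let $k=d-1$ and $\mathcal H=\{\pm k^{-1/2}\}^k$. The arms are $(x,0)$ for $x\in\mathcal H$, and we identify them with $x$. The common perturbations are $-je_d$ for $j=0,\dots,m-1$. Draw $\omega$ uniformly from $\mathcal H$ and put $\theta=(2\varepsilon\omega,s)$, with $s>0$ chosen below. The nodes of $x$ are $2\varepsilon x^\top\omega+js$, so $f(x)=2\varepsilon x^\top\omega$ and $v^*=2\varepsilon$.

Let $L_0,\dots,L_{m-1}$ be the Lagrange basis for the points $0,\dots,m-1$, and define $\phi_j(a)=\frac1m\sum_{i=0}^{m-1}L_j(i-a)$. Interpolating $P(\cdot+a)$ gives
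$$\sum_j\phi_j(a)P(j+a)=\frac1m\sum_{i=0}^{m-1}P(i)\qquad\text{whenever }\deg P<m.\tag{3}$$
In particular, $\sum_j\phi_j(a)=1$. Since $\phi_j(0)=1/m$, there is $\lambda\in(0,1]$, depending only on $m$, such that $\phi_j(a)\ge\frac1{2m}$ for all $j$ and $|a|\le\lambda$. Set
$$\gamma=\sqrt{32\log(2T+1)/k},\qquad s=2\varepsilon\gamma/\lambda .$$
For small enough $c_m$, the assumption $2\le T\le e^{c_md}$ gives $\gamma\le\lambda/(8m)$. It follows that $ms\le\varepsilon/4$, that $\theta\in\Theta$, and that $\log2\le k/64$.

**The adversary.** It maintains a vector $\hat\omega$, initially zero. On receiving $x_t$, and for as long as $|x_t^\top(\omega-\hat\omega)|>\gamma$, it updates
$$\hat\omega\leftarrow\hat\omega+\gamma\,\mathrm{sign}\big(x_t^\top(\omega-\hat\omega)\big)\,x_t .$$
Each update reduces $\|\omega-\hat\omega\|_2^2$ by at least $\gamma^2$. There are thus at most $\gamma^{-2}$ updates in total.

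Let $\hat\omega_t$ be the vector after the updates of round $t$, and put $a_t=2\varepsilon x_t^\top(\omega-\hat\omega_t)/s\in[-\lambda,\lambda]$. The adversary chooses perturbation $j$ with probability $\phi_j(a_t)$. It is $\frac1{2m}$-exposing, and
$$\mu_t=2\varepsilon x_t^\top\hat\omega_t+s(j+a_t).$$

**A comparison process.** Let $\mathbb P$ be the joint law of $\omega$, the learner's random seed and the rewards. Define $\mathbb Q$ by the same rules, but replace $j+a_t$ with an independent uniform variable $J_t\in\{0,\dots,m-1\}$.

Given $\omega$, the seed and the earlier rewards, the two laws of $\mu_t$ lie in an interval of length $2ms$. By (3), their moments of order below $m$ agree. Lemma 3, the chain rule and (1) give
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le400T(ms)^{2m}\le C_mT\Big(\frac{\varepsilon^2\log T}{d}\Big)^m\le\frac k{64}.\tag{4}$$

Let $E$ be the event that some pulled or returned arm satisfies $x^\top\omega\ge1/2$. Under $\mathbb Q$, condition on the seed and on all $(J_t,\eta_t)$, which are independent of $\omega$. The whole interaction is then determined by the list of rounds and signs of the updates. There are at most $(2T+1)^{1/\gamma^2}=e^{k/32}$ such lists, and each produces at most $T+1\le e^{k/32}$ arms.

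For a fixed arm, Hoeffding's inequality bounds the probability of $x^\top\omega\ge1/2$ by $e^{-k/8}$. A union bound gives $\mathbb Q(E)\le e^{-k/16}$. Data processing yields
$$\mathbb P(E)\log\frac1{\mathbb Q(E)}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2\le\frac k{32},$$
so $\mathbb P(E)\le1/2$.

**Conclusion.** Outside $E$, the returned arm has $f(x)<\varepsilon=v^*-\varepsilon$, and every round has $v^*-\mu_t\ge3\varepsilon/4$. On $E$, every round has $v^*-\mu_t\ge-\varepsilon/4$. Both claims therefore hold on average over $\omega$, and hence for some $\omega$.

For binary rewards, the law of $r_t$ depends only on the first moment of $\mu_t$, so the divergence in (4) is zero. The counting argument is unchanged, with independent uniform variables generating the rewards in place of $\eta_t$. Condition (1) is then not used. $\square$

### A.3 Proof of Theorem 2

Let $n=2m-1$ and $\xi=\cos(2\pi J/n)$, where $J$ is uniform on $\{0,\dots,n-1\}$. The variable $\xi$ takes $m$ values, each with probability at least $1/n$. Its maximum is $1$ and its minimum is $-\cos(\pi/n)$.

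For odd $\ell<n$, the power $\xi^\ell$ is a combination of terms $e^{2\pi\mathrm i aJ/n}$ with $0<|a|<n$, so it has mean zero. Thus $\xi$ and $-\xi$ have the same moments of order below $n$.

Take the arms $x=\pm1$, let $x-y$ have the law of $x\xi$, and let $\theta=\pm h$ with $h\le1$. The best robust arm is $\mathrm{sign}(\theta)$. The other arm has gap $gh$, where $g=1-\cos(\pi/n)$.

By Lemma 3, the divergence between the two laws of $T$ rounds is at most $400Th^{4m-2}$. By the Bretagnolle–Huber inequality [21, Theorem 14.2], the two error probabilities of any guess of $\mathrm{sign}(\theta)$ sum to at least $\frac12\exp(-400Th^{4m-2})$. Taking $h=2\varepsilon/g$ proves the first claim.

For the second claim, take $h=T^{-1/(4m-2)}$ and regard each $x_t$ as a guess. Under one of the two parameters, the expected number of wrong pulls is $\Omega(T)$. Each contributes at least $gh/n$ to the expected shortfall. $\square$

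## B Proofs of the Moment Lemmas

### B.1 Proof of Lemma 1

**(a)** Let $I=\{j:b_j>u\}$. If $|I|=m$, take $q_{u,b}=0$. Otherwise, take
$$q_{u,b}(\mu)=(u-\mu)^{m-1-|I|}\prod_{j\in I}(b_j-\mu).$$
This is a product of $m-1$ factors of norm at most $2$. At a point $b_j>u$, both sides of the claimed inequality vanish. At a point $b_j\le u$, every factor is at least $u-b_j\ge0$, and $\pi(b_j)\ge(u-b_j)^m$.

**(b)** Suppose that the smallest atoms of $\nu$ and $\nu'$ are $a$ and $u$, with $a\le u$. List the atoms of $\nu$ as $b$ and those of $\nu'$ as $b'$, with repetitions if needed. Put $\pi=\prod_j(b'_j-\mu)$.

Then $\nu'[\pi q_{u,b}]=0$, while (a) gives $\nu[\pi q_{u,b}]\ge p(u-a)^{2m-1}$. The difference of the two integrals is at most $\sigma\|\pi q_{u,b}\|\le2^{2m-1}\sigma$.

**(c)** Let $h(\mu)=\sqrt{\mu-u+\Delta}$. Let $H$ be its interpolating polynomial of degree below $m$ at $a_1,\dots,a_m$, counted with multiplicity.

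On $[u,1]$ we have $h\le\sqrt6$, and $|h^{(i)}|/i!\le\Delta^{1/2-i}$ for $i\ge1$. The same bounds hold for the divided differences. Newton's formula and $\Delta\le4$ give $\|H\|\le C_m\Delta^{3/2-m}$.

The polynomial $P=H^2-(\mu-u+\Delta)$ has degree at most $2m-2$ and norm at most $C_m\Delta^{3-2m}$. Near the points $a_j$ it equals $(H-h)(H+h)$, so it is divisible by $\pi$. Put $Q=P/\pi$.

Exact division by $a-\mu$ with $|a|\le1$ multiplies the norm by at most the degree, so $\|Q\|\le C_m\|P\|$. Finally, $\pi Q=P\ge u-\Delta-\mu$ because $H^2\ge0$. $\square$

### B.2 Proof of Lemma 2

Pull the arm $n$ times. Let $\nu$ be the average of the $n$ conditional laws of $\mu_t$ given the past. It is admissible and has smallest atom $f(x)$.

Fix $1\le i\le2m-1$ and put $X_t=\widehat{\mu^i}(r_t)$. By (2), the conditional means of the $X_t$ average to $\nu[\mu^i]$, and their conditional second moments are at most $V=A^2$. Let $\hat\nu[\mu^i]$ be the average of $X_t\mathbf 1\{|X_t|\le2V/\sigma\}$. Truncation changes each conditional mean by at most $\sigma/2$.

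Freedman's inequality [22] concerns a sum of martingale differences that are bounded by $K$ and have total conditional variance at most $V'$. It states that the sum exceeds $a$ in absolute value with probability at most $2\exp(-a^2/(2V'+2Ka))$. We apply it with $K=4V/\sigma$, $V'=nV$ and $a=n\sigma/2$, and obtain
$$\Pr\big(|\hat\nu[\mu^i]-\nu[\mu^i]|>\sigma\big)\le2\exp\big(-n\sigma^2/(24V)\big).$$
Take a union bound over $i$, set $\hat\nu[1]=1$, and extend linearly. $\square$

## C Proof of Moment Elimination Complexity

We prove Theorem 3. With probability at least $1-\delta$, the conclusion of Lemma 2 holds in every phase, with measures $\nu_n$. We work on this event. Then
$$\big|\ell_{n,i}(\psi)-\nu_n[\mu^i\pi_{x^n,\psi}]\big|\le\sigma\qquad\text{for all }\psi\in\mathcal C_1.\tag{5}$$

**Correctness.** The polynomial $\pi_{x^n,\theta}$ vanishes on the support of $\nu_n$, so $\Psi(\theta)$ is never eliminated. This vector supports $(x,u)$ whenever $u\le f(x)$. Hence step 1 is feasible and $u_n\ge v^*-\varepsilon/2$.

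Suppose that the algorithm returns $x^n$ in step 3, and write $\pi=\pi_{x^n,\psi^n}$. The polynomial $s\mapsto\pi(u_n-s)$ is monic of degree $m$ and has nonnegative coefficients. Thus Lemma 1(a) applies to $\pi$. Let $b$ list the true nodes of $x^n$. By (5) and the stopping rule,
$$p\,(u_n-f(x^n))_+^{2m-1}\le\nu_n[\pi q_{u_n,b}]\le2^{m-1}(\rho+\sigma)\le p(\varepsilon/2)^{2m-1}.$$
Therefore $f(x^n)\ge v^*-\varepsilon$.

**Termination.** Suppose that the test in step 3 fails in all $N$ phases, at index $i_n$ in phase $n$. Consider the $N\times N$ matrix $K_{an}=\ell_{a,i_a}(\psi^n)$. It has rank $D'\le D$ and satisfies
$$|K_{an}|\le2^{m+1},\qquad|K_{nn}|>\rho,\qquad|K_{an}|\le\sigma\ \text{ for }a<n.$$

Choose $D'$ columns of maximal volume. By Cramer's rule, column $n$ is a combination of them with coefficients $c_n\in[-1,1]^{D'}$. Let $\varphi_a$ be row $a$ restricted to the chosen columns, so that $K_{an}=\varphi_a^\top c_n$.

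Put $V_n=(\sigma^2/D)I+\sum_{a<n}\varphi_a\varphi_a^\top$. Then $c_n^\top V_nc_n\le n\sigma^2\le\rho^2$. The Cauchy–Schwarz inequality gives $\varphi_n^\top V_n^{-1}\varphi_n>1$, and so $\det V_{n+1}>2\det V_n$. Since $\|\varphi_a\|_2^2\le4^{m+1}D$, we obtain
$$2^N\le\big(1+4^{m+1}N^2D^2/\rho^2\big)^D .$$
This is false when the constant in the definition of $N$ is large enough.

**Cost.** The number of pulls is at most $C_mN^2\rho^{-2}\log(N/\delta)$, which is the stated bound. For each pair $(x,u)$, step 1 is a linear feasibility problem. $\square$

## D Proof of Moment Weighting Complexity

We prove Theorem 4. Let $\mathcal F_{t-1}$ contain everything that happens before round $t$. We first record a regret bound that needs only second moments.

**Lemma 4.** *Let $w_1$ be uniform on $G$ and let $w_{t+1}\propto w_tF(g_t,s_t)$. Suppose that $s_t$ is $\mathcal F_{t-1}$-measurable, that $0\le\beta s_t\le1$, and that $\mathbb E[g_t(\vartheta)^2\mid\mathcal F_{t-1}]\le s_t(\vartheta)^2$. Then, for every fixed $\vartheta\in G$,*
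$$\mathbb E\sum_t\big(g_t(\vartheta)-\langle w_t,g_t\rangle\big)\le\frac L\beta+7\beta\,\mathbb E\sum_t\langle w_t,s_t^2\rangle .$$

*Proof.* Write $F_t=F(g_t,s_t)$, which is positive. Since $w_{T+1}(\vartheta)\le1$,
$$\sum_t\log F_t(\vartheta)\le L+\sum_t\log\langle w_t,F_t\rangle .$$

For all real $y$ we have $\log(1+y+y^2)\ge y-y^2$. This follows from $\log(1+y)\ge y-y^2$ for $y\ge0$, and from $e^y\le1+y+y^2$ for $y<0$. Hence $\mathbb E\log F_t(\vartheta)\ge\beta\,\mathbb Eg_t(\vartheta)$.

The conditional mean of $1+\beta g_t+\beta^2g_t^2$ is at most $3$, and $e^{\beta^2s_t^2}\le1+2\beta^2s_t^2$. Therefore
$$\mathbb E[F_t\mid\mathcal F_{t-1}]\le1+\beta\,\mathbb E[g_t\mid\mathcal F_{t-1}]+7\beta^2s_t^2 .$$
The inequality $\log y\le y-1$ completes the proof. $\square$

Assume $T\ge L$, so that $M\ge\Lambda\ge1$. Put
$$W=\Lambda\sqrt{DTL}=ML=T\Lambda^2D/M .$$
Let $\theta^\circ\in G$ be within $1/T$ of $\theta$.

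**Step 1: Properties of the kernel.** All weights are positive, so $\Psi(\vartheta)$ lies in the range of $\Sigma_t$ for every $\vartheta\in G$. Consequently,
$$\sum_\vartheta w_t(\vartheta)k_t(\theta_t,\vartheta)\,\pi_{x_t,\vartheta}=\pi_t,\tag{6}$$
$$\sum_\vartheta w_t(\vartheta)k_t(\theta_t,\vartheta)^2=k_t(\theta_t,\theta_t),\qquad\sum_\vartheta w_t(\vartheta)k_t(\vartheta,\vartheta)\le D .$$

The last inequality gives $\langle w_t,\Delta_t(\cdot)\rangle\le2\alpha$. Hence $\tau_t\ge-1-2\alpha\ge-3$, and so $\Delta_t\le4$ and $0\le B_t\le4$. By the choice of $\theta_t$, we also have $B_t(\vartheta)\le\Delta_t(\vartheta)$. Thus
$$\langle w_t,B_t\rangle\le2\alpha.\tag{7}$$

In both modes, $\|Q_{t,\vartheta}\|\le\Lambda\alpha/\Delta_t\le\Lambda$, because $\Delta_t\ge\alpha$ and $2m-3\ge1$. Moreover, $k_t(\theta_t,\theta_t)\le D\Delta_t/\alpha$. Therefore
$$\sum_\vartheta w_t(\vartheta)k_t(\theta_t,\vartheta)^2\,\|Q_t\|^2\le\Lambda^2D.\tag{8}$$

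**Step 2: The first weight vector.** By (2) and the truncation in $\kappa_t$, the pair $(g_t,s_t)$ satisfies the assumptions of Lemma 4. By (8), $\langle w_t,s_t^2\rangle\le32+2A^2\Lambda^2D$. Hence
$$\mathbb E\sum_t\big(g_t(\theta^\circ)-\langle w_t,g_t\rangle\big)\le C_mW.\tag{9}$$

Given $\mathcal F_{t-1}$ and $\mu_t$, the mean of $g_t(\vartheta)$ is
$$\bar g_t(\vartheta)=B_t(\vartheta)-\kappa_t(\vartheta)\,(\pi_{x_t,\vartheta}Q_t)(\mu_t).$$
Some node of $x_t$ under $\theta^\circ$ lies within $1/T$ of $\mu_t$. Thus $|\pi_{x_t,\theta^\circ}(\mu_t)|\le2^{m-1}/T$, and
$$\bar g_t(\theta^\circ)\ge B_t(\theta^\circ)-2^{m-1}M/T .$$

By (8), the effect of the truncation is bounded by
$$\sum_\vartheta w_t(\vartheta)\,|k_t(\theta_t,\vartheta)-\kappa_t(\vartheta)|\,\|Q_t\|\le\Lambda^2D/M=W/T .$$
Together with (6) and (7), this gives
$$\langle w_t,\bar g_t\rangle\le2\alpha-(\pi_tQ_t)(\mu_t)+2^mW/T .$$
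Substituting both estimates into (9), we obtain
$$\mathbb E\sum_t\big[B_t(\theta^\circ)+(\pi_tQ_t)(\mu_t)\big]\le2\alpha T+C_mW.\tag{10}$$

**Step 3: The second weight vector.** Lemma 4 also applies to $(g'_t,A\Lambda)$. It gives
$$\mathbb E\sum_t\big[(\pi_tQ_{t,\theta^\circ})(\mu_t)-(\pi_tQ_t)(\mu_t)\big]\le C_mW .$$
We add this to (10) and use $|v(\theta^\circ)-v^*|\le1/T$. The result is
$$\mathbb E\sum_t\big[(v^*-\tau_t)_++(\pi_tQ_{t,\theta^\circ})(\mu_t)\big]\le2\alpha T+C_mW.\tag{11}$$
No assumption on the adversary has been used so far.

**Step 4: Parts (a) and (b).** All nodes of $x_t$ under $\theta_t$ are at least $u_t$, so Lemma 1 applies to $\pi_t$. In mode S, let $b$ be a node of $x_t$ under $\theta^\circ$ with $|b-\mu_t|\le1/T$. Lemma 1(a) gives
$$(\pi_tQ_{t,\theta^\circ})(b)\ge\frac{(u_t-b)_+^{2m-1}}{p\Delta_t^{2m-2}}\ge\frac{(\tau_t-b)_+}p,$$
since $b<\tau_t$ implies $u_t-b>\Delta_t$. The first and last expressions are $C_m\Lambda$-Lipschitz functions of $b\in[-1,1]$. Replacing $b$ by $\mu_t$ and using (11), we get
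$$\mathbb E\sum_t\Big[(v^*-\tau_t)_++\frac{(\tau_t-\mu_t)_+}p\Big]\le2\alpha T+C_mW.\tag{12}$$

If $T<DL$, then (a) and (b) follow from $R_T\le S_T\le2T$ and $DL\le2^m\Gamma$. Suppose that $T\ge DL$.

For (a), run mode S with the parameter $p$ set to $1$ and $\alpha=(DL/T)^{1/(4m-2)}$. The left side of (12) is at least $S_T$, and $W=2^{m-1}\alpha T$.

For (b), run mode R with $\alpha=(DL/T)^{1/(4m-4)}$. By Lemma 1(c), the summand in (11) is at least $(v^*-\tau_t)+(\tau_t-\mu_t)$. The left side of (11) is therefore at least $R_T$, and $W=C_m\alpha T$.

**Step 5: Part (c).** Against a $p$-exposing adversary,
$$\mathbb E[(\tau_t-\mu_t)_+\mid\mathcal F_{t-1}]\ge p\,(\tau_t-f(x_t))_+ .$$
Hence the left side of (12) is at least $\mathbb E\sum_t(v^*-f(x_t))$. Choose
$$\alpha=\frac{\varepsilon}{16},\qquad T=\Big\lceil C_m\frac{d^{m+1}}{p^2\varepsilon^{4m-2}}\log\frac{2d}{p\varepsilon}\Big\rceil,$$
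with $C_m$ large enough that the right side of (12) is at most $\varepsilon T/4$. By Markov's inequality, the arm played in a uniformly random round is $\varepsilon/2$-optimal with probability at least $1/2$. This holds conditionally on any earlier history. After $K=\lceil\log_2(2/\delta)\rceil$ runs, some candidate is therefore $\varepsilon/2$-optimal with probability at least $1-\delta/2$.

Apply Lemma 2 to each candidate, with accuracy $\sigma=\frac p2(\varepsilon/8)^{2m-1}$ and confidence $\delta/(2K)$. Choose any admissible measure whose first $2m-1$ moments are within $\sigma$ of the estimates. On the event of Lemma 2, such a measure exists, and by Lemma 1(b) its smallest atom is within $\varepsilon/4$ of the candidate's robust value.

Return the candidate for which this atom is largest. It is $\varepsilon$-optimal with probability at least $1-\delta$. The number of pulls is $K(T+C_m\sigma^{-2}\log(2K/\delta))$, which is within the stated bound. $\square$

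## E Proof for Unknown Noise

We prove Theorem 5. Let $\lambda$ be the noise law. Its moments of order at most $4m^2$ are bounded by $C_m$.

**Producing candidates.** Algorithm 1 uses $\lambda$ only through the polynomials $\widehat{\mu^i}$ in Lemma 2. Their coefficients are polynomials in the first $2m-1$ moments of $\lambda$. Guessing these moments to within $c_m\sigma$ thus changes the conditional means in Lemma 2 by at most half of the required accuracy. The lemma remains valid after enlarging its constant.

Run Algorithm 1 with parameters $(\varepsilon/2,\delta/2)$ once for each guess in a grid of
$$K=(C_m/\sigma)^{2m-1}\le C_m(2d/(p\varepsilon))^{O(m^2)}$$
points. Every run ends within its budget, and one guess is accurate. With probability at least $1-\delta/2$, one of the outputs $x_1,\dots,x_K$ is therefore $\varepsilon/2$-optimal.

**Comparing candidates.** Put $n=2m^2-1$ and $\sigma'=c_mp^2\varepsilon^n$. Pull each $x_i$ a total of $C_m(\sigma')^{-2}\log(2K/\delta)$ times, and apply the proof of Lemma 2 to the raw powers of $r_t$. With probability at least $1-\delta/2$, this estimates the first $n$ moments of every $\nu_i*\lambda$ to within $\sigma'$. Here $\nu_i$ is admissible and has smallest atom $f(x_i)$.

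Choose admissible measures $\nu'_i$ and a single centered $1$-sub-Gaussian law $\lambda'$ such that the measures $\nu'_i*\lambda'$ fit all these estimates to within $\sigma'$. The true measures show that such a choice exists. Let $u_i$ be the smallest atom of $\nu'_i$.

Write $\approx$ for agreement of the first $n$ moments to within $C_m\sigma'$. Convolution with a law whose moments are bounded preserves this relation. So does deconvolution, since the corresponding map on moments is triangular with unit diagonal. From $\nu_i*\lambda\approx\nu'_i*\lambda'$ we obtain
$$\nu_i*\nu'_j*\lambda\approx\nu'_i*\nu'_j*\lambda'\approx\nu'_i*\nu_j*\lambda,$$
and hence $\nu_i*\nu'_j\approx\nu'_i*\nu_j$.

These two measures have at most $m^2$ atoms in $[-2,2]$. Their smallest atoms are $f(x_i)+u_j$ and $u_i+f(x_j)$, each of mass at least $p^2$. Rescale them by $1/2$ and apply Lemma 1(b) with $m^2$ and $p^2$ in place of $m$ and $p$. For small enough $c_m$, this gives
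$$\big|(f(x_i)-f(x_j))-(u_i-u_j)\big|\le\varepsilon/2\qquad\text{for all }i,j.$$
The candidate with the largest $u_i$ is therefore $\varepsilon$-optimal. The two stages together use at most $C_m(2d/(p\varepsilon))^{O(m^2)}\log(1/\delta)$ pulls. $\square$
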